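# A Grid Theorem for Dynamic Sparsity in Planar Networks of 2×2 Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Staudt et al. showed that coordinate lists contract a grid of 2×2 identity matrices exponentially faster than multidimensional arrays. We ask which zero patterns have this effect, and whether another method can get substantially more out of the same zeros. We answer both questions, up to a quasi-polynomial, for scalar einsum expressions given by a planar network of $N$ matrices of size 2×2. After axes with a forced value have been substituted, a polynomial-time algorithm computes from the zero pattern a number $k$ and a contraction order with $N^{O(k\log N)}$ flops. If the 0/1 masks of the inputs may be reused, $N^{O(k)}$ flops suffice. Conversely, every monotone arithmetic circuit that is correct for all values of the nonzero entries has size $2^{\Omega(k)}$, and over the complex numbers the pattern simulates a dense grid of side $\Omega(k)$. Thus, on every such pattern, coordinate lists come within a quasi-polynomial of the best monotone circuit. The gap becomes exponential if one axis may violate planarity or if axes may have size three. As an application, on grids with nonzero diagonal entries and independent random off-diagonal zeros, the cost jumps from polynomial to exponential at input density exactly 3/4.

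## 1 Introduction

With multidimensional arrays, the cost of an einsum expression is governed by treewidth [16]. For planar networks the only obstruction is a large grid [18], and a grid minor can be turned into a dense grid by choosing the entries suitably [7]. Coordinate lists escape this obstruction. Staudt et al. [19] proved that their expression $\mathrm{GRID}_n$, an $n\times n$ grid of identity matrices, takes $O(n^2)$ flops with coordinate lists and $2^{\Omega(n)}$ flops with arrays. They also observed that such *dynamic sparsity* is hard to foresee from the inputs, and they left sparsity-aware contraction orders as future work.

The expression $\mathrm{GRID}_n$ is one zero pattern on one planar graph. We treat all zero patterns of 2×2 matrices on all planar graphs. This class contains planar weighted #2-SAT and planar binary pairwise graphical models with hard constraints. We show that either coordinate lists are cheap, in an order that can be found efficiently, or the pattern hides a large *dense* grid (Theorem 1). The parameter that decides between the two determines the logarithm of the best sparse cost, and of the best monotone circuit size, up to a factor $O(\log^2N)$. We then locate the exact point at which the speedup on $\mathrm{GRID}_n$ disappears when its zeros are filled in at random (Theorem 2).

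To our knowledge, no such pattern-by-pattern characterization was known. Beyersdorff et al. [4] compare tensor-based proof systems for model counting through simulations and separations. Joinwidth [13] measures the intermediate tables of a join plan. Amarilli et al. [2] characterize compilation size by treewidth for monotone CNFs of bounded arity and degree. Such formulas contain no implications, and $\mathrm{GRID}_n$ shows that treewidth is the wrong parameter once implications are present. Exact thresholds are known for compiling uniformly random 2-CNFs into OBDDs [10], and a percolation transition is known for cluster states with missing sites [6]. In our random model the graph stays intact and only the zeros change.

Several ideas come from earlier work. Directed paths were used as planar separators by Thorup [20]. Our recursion on discs adapts the classical arguments for planar separators and grids [1, 18], and its geometry is related to the coarse structure of string graphs [9]. The monotone lower bound uses the standard parse tree and rectangle method [15, 5]. The use of three-qubit normal forms and triangle gadgets follows work on Holant problems [3].

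## 2 Einsum expressions and zero patterns

### 2.1 Patterns and their cost

Let $G=(V,E)$ be a simple graph with $N\ge2$ edges. Each vertex is an axis of size two, and each edge $uv$ carries a matrix $T_{uv}$. A *pattern* $P$ declares some matrix entries *forbidden*, that is, zero. The other entries are *allowed* and are treated as indeterminates. A *solution* is an assignment $a\in\{0,1\}^V$ that selects only allowed entries. The einsum expression evaluates the polynomial
$$F_P=\sum_{a\text{ solution}}\ \prod_{uv\in E}T_{uv}(a_u,a_v).$$
We write $D_h$ for this polynomial when $G$ is the $h\times h$ grid and no entry is forbidden.

A *contraction order* is a binary tree over the inputs. A node with input set $S$ holds a tensor whose axes are the *open* vertices of $S$, those that occur both inside and outside $S$. We count flops with coordinate lists and positive allowed entries, so that nothing cancels. Other values can only lower the count. Contracting two lists with at most $s$ entries takes $O(s^2)$ flops.

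The *mask* of a matrix is the 0/1 matrix of its allowed entries. Adding copies of masks as further inputs does not change $F_P$. An order for such an extended expression is a *masked order*.

Arithmetic circuits have addition and multiplication gates of fan-in two, and their size counts all gates, including inputs. A circuit is *monotone* if its constants are nonnegative reals. Every contraction order yields a monotone circuit for $F_P$, in either format and with or without masks. The same holds when contraction is combined with slicing, branching and caching based on the pattern.

### 2.2 Solutions as closed sets

The solutions are the models of a 2-CNF. In polynomial time we can therefore test whether there is a solution and find all *forced* axes, which have the same value in every solution. Substituting these values leaves scalars and vectors, which are multiplied into neighboring matrices or summed directly. The remaining components can be evaluated separately, and the polynomial of each arises from $F_P$ by substituting zeros and ones.

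From now on $P$ is *reduced*: $G$ is connected, a solution exists, and no axis is forced.

Relabel the values of the axes so that the all-zero assignment is a solution, and identify an assignment with its set of ones. Draw an *arc* $u\to v$ if $(a_u,a_v)=(1,0)$ is forbidden. A set is *closed* if no arc leaves it. Let $X^\uparrow$ be the set of vertices reachable from $X$, including $X$. We call $v^\uparrow$ the *cone* with root $v$. Two sets *touch* if they intersect or are joined by an edge of $G$.

The solutions are exactly the closed sets that contain no edge whose entry $(1,1)$ is forbidden. This gives three facts.

- **(F1)** A closed subset of a solution is a solution. Since no axis is forced, every cone is a solution.
- **(F2)** A union of pairwise non-touching solutions is a solution.
- **(F3)** If $U$ is closed, the solutions of the pattern induced on $U$ are the solutions of $P$ contained in $U$. Its polynomial arises from $F_P$ by substituting zeros and ones that fix all other axes to $0$.

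## 3 Sparse contraction or a dense grid

In this section $G$ is planar. We first try to cut the network along few directed paths. We then show that failure produces a grid whose distant cells do not constrain one another, and we derive both lower bounds from this grid. Bounds of the form $\Omega(\cdot)$ have absolute constants and are meant for sufficiently large arguments.

### 3.1 Contracting along directed paths

Embed $G$ in the sphere. Add a vertex inside each face and join it to every corner of that face. The resulting graph $G^+$ may have parallel edges, but it has no loops, and its $2N$ faces are triangles. Vertices and edges of $G$ are called *real*.

A *step* is either a single edge of $G^+$ or a directed path of arcs, traversed in either direction. The *cost* of a walk or cycle is the least number of steps into which it can be divided. Passing to a subwalk or deleting a closed subwalk does not increase the cost of a walk.

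A *disc* is a closed region bounded by a cycle of $G^+$. It is *$k$-wide* if its boundary can be divided into four consecutive paths $A,B,A',B'$, its *sides*, such that every walk in the disc between opposite sides costs at least $k$.

**Lemma 1.** *Let $k\ge1$, and let $\Delta$ be a disc with at least two triangles whose boundary $C$ costs at most $4k+1$. In polynomial time we can either find sides showing that $\Delta$ is $k$-wide, or find a path $Q$ of cost at most $k+1$ that cuts $\Delta$ into at least two discs, each with boundary cost at most $4k+1$.*

*Proof.* Divide $C$ into the minimum number $m$ of steps.

Suppose $m<4k$. Let $uv$ be an end edge of one of these steps, let $uvw$ be the triangle of $\Delta$ at $uv$, and put $Q=uwv$. The pieces are this triangle and one or two further discs. Each further disc is bounded by a subpath of $C-uv$ and at most two edges of $Q$, so its boundary costs at most $m+2\le4k+1$.

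Otherwise, group the steps into four sides with at least $k$ steps each. If these sides do not show that $\Delta$ is $k$-wide, some path $Q$ in $\Delta$ of cost less than $k$ joins two opposite sides. Its ends divide $C$ into paths $C_1,C_2$. Each omits the edges of a whole side and thus costs at most $m-k$.

By planarity, the common vertices of $Q$ and $C_i$ occur in the same order on both paths. Hence every piece is bounded by one subpath of $Q$ and one subpath of $C_1$ or $C_2$, and its boundary costs less than $m$. In particular, no piece equals $\Delta$.

Cheapest walks are found by breadth-first search on the relation "joined by a step in $\Delta$", and cheapest divisions of $C$ by dynamic programming. ∎

Apply Lemma 1 recursively, starting from the complement of one triangle. Unless we meet a $k$-wide disc, we obtain a tree of discs whose leaves are triangles. We call it a *$k$-dissection*.

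**Lemma 2.** *From a $k$-dissection we can compute in polynomial time a masked order with $N^{O(k)}$ flops and an order without masks with $N^{O(k\log N)}$ flops.*

*Proof.* Values are monotone along a directed path. So once the matrices or masks of the real edges of a step have been multiplied in, its real vertices take at most $N+2$ joint values. The same bound holds for a single edge.

Call $C\cup Q$ the *frame* of a disc, with $Q$ empty at a leaf. A frame consists of at most $5k+2$ steps and contains the boundaries of all children. We always traverse it along $C$ and then along $Q$.

*With masks.* Assign each input matrix to a leaf containing its edge. At an inner node, multiply fresh masks of the real edges of the frame, in traversal order. Then multiply in the results of the children one at a time.

All inputs that involve an interior vertex of a disc belong to the subtree of that disc. The result for a disc therefore has open axes only on its boundary. It follows that every tensor formed at an inner node has its open axes on the traversed part of the frame, and so has at most $(N+2)^{5k+2}$ entries. We use $O(N^2)$ masks.

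*Without masks.* Keep one running tensor. To process a disc, traverse its frame and absorb all matrices on it that have not been absorbed yet. Then process its children, leaving one with the most triangles for last.

Consider a moment during the traversal of the frame of $\Delta$. Call a proper ancestor *pending* if its child on the way to $\Delta$ is not its last child. That child has at most half of its parent's triangles, so at most $\log_2(2N)$ ancestors are pending.

An open vertex has an unabsorbed edge. This edge lies in $\Delta$ or in an unstarted child of a pending ancestor. No edge at an interior vertex of an unstarted disc has been absorbed. Hence every open vertex lies on the frame of a pending ancestor or on an already traversed part of the frame of $\Delta$. Here the boundary of a non-root disc counts as traversed, because it belongs to its parent's frame.

The open vertices are thus covered by $O(k\log N)$ steps whose real edges have all been absorbed. The running tensor has $N^{O(k\log N)}$ entries. ∎

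### 3.2 From a wide disc to a separated grid

A *separated grid of order $t$* is a family of disjoint, nonempty, connected sets $V_z\subseteq V$ for $z\in[t]^2$, called *cells*, with two properties:

- $V_z$ and $V_{z'}$ are joined by an edge whenever $z$ and $z'$ are grid neighbors;
- $V_z^\uparrow$ and $V_{z'}^\uparrow$ do not touch whenever $\|z-z'\|_\infty\ge4$.

We use the planar grid theorem for contractions ([12]; see [8, Chapter 7]). Let $\Gamma_q$ be the $q\times q$ grid with parallel diagonals in all squares and with one corner joined to all boundary vertices. Every connected planar graph of treewidth $w$ can be contracted to $\Gamma_q$ for some $q=\Omega(w)$.

**Lemma 3.** *If there is a $k$-wide disc, then there is a separated grid of order $\Omega(k)$.*

*Proof.* Let $\Delta$ be the disc, $C$ its boundary, and $G_\Delta$ the part of $G$ in $\Delta$.

*Two crossing families.* Let $f(v)$ be the least cost of a walk in $\Delta$ from $A$ to $v$. Then $f=0$ on $A$ and $f\ge k$ on $A'$, and $f$ varies by at most one on any step in $\Delta$.

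For $0<i<k$, the level set $\{f=i\}$ meets every $A$–$A'$ path in $\Delta$. The Hex lemma states that in a triangulated disc every such set contains a $B$–$B'$ path. Reroute this path around each added vertex $x$, using the real edges opposite to $x$ in the triangles of $\Delta$. If $x$ is an end of the path, it is not a corner of $\Delta$, so we can end at a neighbor of $x$ on the same side.

We obtain a $B$–$B'$ path in $G_\Delta$ on which $|f-i|\le1$. On its closure under the arcs of $G_\Delta$ we have $|f-i|\le2$. Taking every sixth level gives $r=\Omega(k)$ sets $X_1,\dots,X_r$ that are connected, closed and pairwise non-touching in $G_\Delta$. Exchanging the roles of the sides gives sets $Y_1,\dots,Y_r$ with the same properties. By planarity, every $X_i$ meets every $Y_j$.

*A planar quotient.* Let $X=\bigcup X_i$ and $Y=\bigcup Y_j$. The *parts* are the components of the three subgraphs of $G_\Delta$ induced by $X\cap Y$, $X\setminus Y$ and $Y\setminus X$. Both $X$ and $Y$ are closed in $G_\Delta$. So a directed path in $G_\Delta$ that starts in $X\cup Y$ either stays in one part or moves once, into an adjacent part of $X\cap Y$.

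Contract every part in $G_\Delta[X\cup Y]$, and add a vertex $\omega$ adjacent to all parts that meet $C$. The resulting graph $J$ is connected and planar. Each $X_i$ and each $Y_j$ is a union of parts. The images of the sets $X_i\cup Y_j$ are connected and pairwise intersecting, and fewer than $r$ vertices cannot meet them all. They form a bramble of order at least $r$, so $J$ has treewidth at least $r-1$.

*The cells.* Contract $J$ to $\Gamma_q$ with $q=\Omega(k)$. This partitions $J$ into connected classes indexed by $[q]^2$. Choose a square subgrid of side $\Omega(q)$ at $\ell_\infty$-distance at least four from the boundary and from the class of $\omega$. For $z$ in this subgrid, let $V_z$ be the union of the parts in class $z$.

Directed paths in $G_\Delta$ from $V_z$ stay in classes within distance one of $z$. These classes are not adjacent to $\omega$, so they contain no vertex of $C$, and all edges of $G$ at their vertices lie in $\Delta$. Hence they contain the full closure $V_z^\uparrow$. If $\|z-z'\|_\infty\ge4$, the closures of $V_z$ and $V_{z'}$ lie in distinct, nonadjacent classes and do not touch. ∎

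### 3.3 Wires

A *chain* is a sequence of cones $O_1,\dots,O_m$ together with closed, possibly empty, *end sets* $O_0,O_{m+1}$. We require that consecutive cones touch, that sets whose indices differ by at least two do not touch, and that no cone is contained in a neighboring set. Define
$$K_i=O_i\setminus(O_{i-1}\cup O_{i+1})\quad(1\le i\le m),\qquad I_i=O_i\cap O_{i+1}\quad(1\le i<m).$$

The *core* $K_i$ contains the root of $O_i$. A directed path cannot leave a closed set, so every vertex of $K_i$ is reached from the root inside $K_i$. Thus $K_i$ is connected. For the same reason, $K_i\cup I_i$ and $K_{i+1}\cup I_i$ are connected.

*Joint $i$* consists of the edges inside $K_i\cup I_i\cup K_{i+1}$ that do not lie inside a core. By the non-touching condition, every edge inside $\bigcup_i O_i$ either meets an end set, lies in a core, or belongs to exactly one joint.

Put identity matrices on all edges inside cores, which (F1) permits. Each core then acts as a single bit $z_i$. Summing over $I_i$ turns joint $i$ into a matrix $M_i(z_i,z_{i+1})$.

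**Lemma 4.** *The following hold for every chain.*

1. *For each joint there is a position $(\alpha,1)$ such that, by choosing allowed entries, $M_i$ can be made any matrix that vanishes there. The same holds for some position $(1,\beta)$.*
2. *If the end sets are empty, there are solutions $a,b\subseteq\bigcup_i O_i$, both constant on each core, whose symmetric difference $a\triangle b$ is connected and contains all cores.*
3. *The product of six consecutive joints can be made any nonzero matrix $M$ of complex rational functions. The required entries are computed from those of $M$ with $O(1)$ arithmetic operations, including divisions.*

*Proof.* (1) Suppose an edge joins $K_i$ and $K_{i+1}$. Since cones are closed, no such edge carries an arc, so all of them allow $00$, $01$ and $10$. Fix $I_i$ to one by 0/1 matrices that leave $z_i$ and $z_{i+1}$ free. This is permitted because $I_i$, $O_i$ and $O_{i+1}$ are solutions. Put the desired matrix, which vanishes at $(1,1)$, on one edge between the cores. On the other such edges put the 0/1 matrix whose only zero is at $(1,1)$.

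If no edge joins the cores, then $I_i\ne\emptyset$. Tie $I_i$ to $z_i$ by identity matrices on the edges inside $K_i\cup I_i$. The remaining edges of the joint run between $I_i$ and $K_{i+1}$, and there is at least one. They allow $(z_i,z_{i+1})=00,10,11$, because $\emptyset$, $I_i$ and $O_{i+1}$ are solutions. As before, we obtain any matrix that vanishes at $(0,1)$. Tying $I_i$ to $z_{i+1}$ instead gives the position $(1,0)$.

(2) Use (1) to make every $M_i$ a permutation matrix. Exactly two assignments to $\bigcup_i O_i$ keep a nonzero weight, and they are solutions by (F3). They differ precisely on the cores and on those $I_i$ that were tied to a core. This set is connected.

(3) Let $M_i$ vanish at $(\alpha,1)$ and $M_{i+1}$ at $(1,\beta)$. Their product is an arbitrary matrix of rank at most one, contributed by $z_{i+1}=0$, plus an arbitrary entry at $(1-\alpha,1-\beta)$. This realizes every $M$ with $M(\alpha,\beta)\ne0$: take the rank-one matrix that agrees with $M$ in row $\alpha$ and column $\beta$, and correct the last entry.

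For general $M\ne0$, write $M=R\,(R^{-1}MR'^{-1})\,R'$ with generic constant matrices $R,R'$. None of the three factors has a zero entry, so two joints suffice for each. ∎

Let $U$ be closed and connected, and let $u,v\in U$. Take a shortest sequence of consecutively touching cones in $U$ whose first member contains $u$ and whose last member contains $v$. By minimality, it is a chain with empty end sets, with $u\in K_1$ and $v\in K_m$. Lemma 4(2) gives solutions $a,b\subseteq U$ and a $u$–$v$ path inside $a\triangle b$. We call this a *wire* from $u$ to $v$ in $U$.

### 3.4 Lower bounds

**Lemma 5.** *If there is a separated grid of order $t$, every monotone circuit for $F_P$ has size $2^{\Omega(t)}$.*

*Proof.* For each $z$, choose a vertex $v_z\in V_z$ and an edge $e_z$ at $v_z$. For each pair $\varepsilon=zz'$ of grid neighbors, choose a wire $(a_\varepsilon,b_\varepsilon)$ from $v_z$ to $v_{z'}$ in $U_\varepsilon=(V_z\cup V_{z'})^\uparrow$. Two pairs *interfere* if their sets $U_\varepsilon$ touch. Each pair interferes with at most $d$ others, for an absolute constant $d$.

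*A random solution.* Mark each pair independently with probability $1/2$. Independently, let each pair choose $a_\varepsilon$ or $b_\varepsilon$ uniformly. A pair is *active* if it is marked and no other pair interfering with it is marked. The union $a$ of the choices of the active pairs is a solution by (F2).

Call $S\subseteq E$ *balanced* if it contains $e_z$ for between $t^2/3$ and $2t^2/3$ indices $z$. Fix a balanced set $S$ and an assignment $\sigma$ to its open vertices. By the edge-isoperimetric inequality for the grid, $\Omega(t)$ pairs $zz'$ have $e_z\in S$ and $e_{z'}\notin S$. The wire path of each such pair contains an open vertex, and $a_\varepsilon$ and $b_\varepsilon$ differ there.

So with probability at least $2^{-d-2}$, such a pair is active and its choice makes $a$ disagree with $\sigma$. Among these pairs we can select $\Omega(t)$ whose events depend on disjoint sets of random bits. Therefore
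$$\Pr[a\text{ agrees with }\sigma]\le 2^{-\Omega(t)}.\tag{1}$$

*Counting gates.* For each solution, fix a parse tree that produces its monomial with a positive coefficient. A parse tree follows one child of each sum and both children of each product. Every edge of $G$ occurs in exactly one of its variable leaves, and an edge equals $e_z$ for at most two indices $z$. Descending from the root into the child that accounts for more indices, we reach a node whose subtree uses a balanced edge set. Assign the solution to the gate at this node.

Suppose two solutions are assigned to the same gate. Replacing the subtree of one by the subtree of the other gives another parse tree. Since nothing cancels, its monomial occurs in $F_P$. Hence the two subtrees use the same edge set $S$, and the two solutions agree on the open vertices of $S$. By (1), the random solution is assigned to any given gate with probability $2^{-\Omega(t)}$. ∎

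The next lemma also applies to circuits that subtract. Let $\mathrm{COPY}$ be the indicator tensor of $\{000,111\}$, and let $W$ be that of $\{100,010,001\}$. We use the theorem of Dür, Vidal and Cirac [11]: a complex 2×2×2 tensor whose three flattenings have rank two can be transformed into $\mathrm{COPY}$ or $W$ by invertible matrices on its three axes.

**Lemma 6.** *Suppose there is a separated grid of order $t$. Then, for some $h=\Omega(t)$, the polynomial $D_h$ arises from $F_P$ by substituting complex constants and rational functions for the allowed entries. These functions can be computed from the entries of the dense grid with $O(h^2)$ arithmetic operations in total.*

*Proof.* Write $D_h$ as a cubic planar network of $\mathrm{COPY}$ tensors with matrices on its edges. An axis of degree four becomes two $\mathrm{COPY}$ tensors joined by an identity matrix, and a corner becomes the product of its two matrices. Replace every node of this network by a triangle, and call the resulting cubic graph $H$.

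All replacements are local, so a subdivision of $H$ lies in a grid of side $O(h)$. Scale this drawing by 100. It fits into $[t]^2$ for some $h=\Omega(t)$.

*Chains.* For a node $x$ of $H$, let $U_x$ be the closure of the union of the cells on the drawing within distance ten of $x$. For an edge $xy$ of $H$, take a shortest sequence
$$U_x=O_0,\ O_1,\dots,O_m,\ O_{m+1}=U_y$$
of consecutively touching sets whose inner members are cones rooted in the remaining cells of the route of $xy$. By minimality, this is a chain. Separation of the grid gives $m\ge7$. It also ensures that cones of different chains do not touch, that different sets $U_x$ do not touch, and that $U_x$ touches only cones of the three chains at $x$.

By (F3), we may restrict the pattern to the union of all these sets. Put identity matrices inside the cores. Every remaining edge belongs to a joint or meets exactly one $U_x$. In the latter case, its other end lies in $U_x$ or in the nearest core of one of the three chains at $x$. Summing over $U_x$ therefore turns the edges that meet $U_x$ into a tensor $\Theta_x$ on the bits of these three cores.

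*Junctions.* We claim that the entries on these edges can be chosen so that all three flattenings of $\Theta_x$ have rank two. Each rank condition asks that some polynomial in the entries be nonzero, so it suffices to satisfy the three conditions one at a time.

Let $O,O'$ be the cones next to $U_x$ in two of the chains, with cores $K,K'$ and bits $z,z'$. Since $U_x$ is closed and connected, there is a sequence of consecutively touching cones from $O$ to $O'$ whose inner members lie in $U_x$. Neither $O$ nor $O'$ is contained in $U_x$, so a shortest such sequence is a chain with empty end sets. Its first and last cores contain $O\setminus U_x$ and $O'\setminus U_x$.

Lemma 4(2) gives solutions $a,b$ that are constant on $K$ and on $K'$, differ on both, and vanish on the third core at $x$. The connected set $a\triangle b$ contains a path from $O\setminus U_x$ to $O'\setminus U_x$ whose interior is nonempty and lies in $U_x$. The ends of this path are adjacent to $U_x$, so they lie in $K$ and $K'$.

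On the edges that meet $U_x$, put ones at the entries selected by $a$ or $b$, and zeros elsewhere. Both slices $z=0$ and $z=1$ of $\Theta_x$ are then nonzero. The path forces $z'$ to be a bijective function of $z$, so the slices have disjoint supports. The flattening at $z$ has rank two, which proves the claim.

*Assembly.* By Lemma 4(3), each chain can realize any nonzero matrix; we make its surplus joints permutation matrices. The chains can thus absorb changes of basis, and we may assume that every $\Theta_x$ is $\mathrm{COPY}$ or $W$.

Consider one of the inserted triangles. If all three nodes are $W$, put identity matrices on its three edges. The triangle contracts to the indicator of odd parity,
$$\tfrac12\big((1,1)^{\otimes3}-(1,-1)^{\otimes3}\big),$$
which is $\mathrm{COPY}$ up to invertible matrices.

Otherwise some node is $\mathrm{COPY}$. Put identity matrices on its two triangle edges. On the opposite edge put a rank-one matrix that feeds each end the vector $(1,1)$ if that end is $\mathrm{COPY}$, and $(1,0)$ if it is $W$. Both ends become permutation matrices, so the triangle is again $\mathrm{COPY}$ up to invertible matrices.

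Finally, let the chains between triangles undo these invertible matrices and realize the matrices of the network for $D_h$. There are $O(h^2)$ chains, and each needs $O(1)$ operations. ∎

The lemmas combine into the grid theorem.

**Theorem 1.** *Given a reduced planar pattern $P$ of $N$ matrices of size 2×2, a polynomial-time algorithm computes an integer $k\ge1$ and two contraction orders such that:*

1. *With coordinate lists, the first order takes $N^{O(k\log N)}$ flops. The second is a masked order and takes $N^{O(k)}$ flops.*
2. *Every monotone circuit for $F_P$ has size $2^{\Omega(k)}$.*
3. *For some $h=\Omega(k)$, every arithmetic circuit of size $s$ for $F_P$ over $\mathbb C$ yields a circuit with divisions of size $s+O(h^2)$ for $D_h$.*

*Proof.* Try to build a $k$-dissection for $k=1,2,\dots$, and return the first $k$ that succeeds. This happens at the latest when $4k$ exceeds the number of edges of $G^+$, since then only the first case of Lemma 1 occurs. Lemma 2 gives the orders. If $k>1$, the previous attempt found a $(k-1)$-wide disc, and Lemmas 3, 5 and 6 apply. ∎

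**Corollary 1.** *If such a pattern has a monotone circuit of size $M$, the two orders take $M^{O(\log^2N)}$ and $M^{O(\log N)}$ flops.*

There is also a conditional statement for arbitrary circuits. Suppose that circuits with divisions for $D_h$ need size $2^{h^{\Omega(1)}}$. Then Theorem 1(3) gives $k\le(\log s)^{O(1)}$, so both orders are within a quasi-polynomial of the smallest arithmetic circuit for $F_P$.

## 4 Random zero patterns

We now ask how many zeros of $\mathrm{GRID}_n$ can be lost before its speedup disappears. In the pattern $\mathrm{GRID}_n(p)$ on the $n\times n$ grid, all diagonal entries are allowed, and each off-diagonal entry is forbidden independently with probability $p$. Equivalently, each clause of the grid formula in [19] is kept with probability $p$, and an edge that loses both clauses keeps a dense matrix.

Both constant assignments are solutions, so the pattern is reduced. Its expected input density is $1-p/2$. Arrays need $2^{\Omega(n)}$ flops for every $p$ [16, 19].

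Each arc is present independently with probability $p$. Charge zero for moving along an arc and one for any other move along an edge. In a fixed subgraph, the distances from a fixed set then have the same law as in bond percolation with open edges charged zero and closed edges charged one. The reason is that Dijkstra's algorithm inspects each edge in only one direction (cf. [17]).

We use three standard facts about bond percolation on the square lattice [14].

- **(P1)** For $p<1/2$, connection probabilities decay exponentially with distance.
- **(P2)** For $p>1/2$, a strip of length $n$ and height $\ell$ has an open lengthwise crossing except with probability $ne^{-\Omega(\ell)}$. This follows from (P1) by duality.
- **(P3)** For $p=1/2$, consider a rectangle with side ratio at most two and a given direction. Every crossing uses more than $j$ closed edges with probability $e^{-\Omega(j)}$. This follows from the RSW theorem and the BK inequality, because the event requires more than $j$ edge-disjoint dual crossings.

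**Theorem 2.** *Fix $p\in[0,1]$. With probability tending to one, and with constants depending on $p$, the following holds for $\mathrm{GRID}_n(p)$.*

1. *If $p>1/2$ (density below 3/4), some order without masks takes $n^{O(1)}$ flops.*
2. *If $p=1/2$, some order without masks takes $2^{O(\log^4n)}$ flops.*
3. *If $p<1/2$ (density above 3/4), every monotone circuit for the pattern has size $2^{\Omega(n)}$. Moreover, the pattern simulates a dense grid of side $\Omega(n)$ in the sense of Lemma 6.*

*Proof.* (1) Divide the grid into horizontal strips of height between $\ell$ and $2\ell$, where $\ell$ is a large multiple of $\log n$. By (P2), with high probability every strip has a directed left-to-right crossing.

Keep one running tensor and process the regions cut out by these paths from bottom to top. For each region, first absorb its upper path, if it has one, and then its other edges from left to right. The open vertices lie on at most two absorbed directed paths and in two columns of the current region. The tensor therefore has at most $(n^2+1)^2\,2^{8\ell}=n^{O(1)}$ entries.

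(2) By (P3) and a union bound, with high probability every rectangle with side ratio at most two has a horizontal and a vertical crossing with $O(\log n)$ steps. Fix these crossings.

Every vertex lies in a nested sequence of $O(\log n)$ such rectangles, from a unit square to the whole grid, in which each rectangle extends the previous one either horizontally or vertically. The two crossings of a rectangle meet. The crossing of the next rectangle in the direction of extension meets the transverse crossing of the previous one. Hence any two vertices of $G^+$ are joined at cost $O(\log^2n)$.

In a $k$-wide disc, the two paths of level $\lfloor k/2\rfloor$ given by the Hex lemma in the proof of Lemma 3 intersect. Reaching the boundary from a common vertex costs at least $\lfloor k/2\rfloor$. So the algorithm of Theorem 1 returns $k=O(\log^2n)$, and Theorem 1(1) gives the bound.

(3) We show that the whole grid is a $\delta n$-wide disc for some $\delta>0$. Suppose a walk of cost less than $\delta n$ joins two opposite sides. Each visit to an added vertex uses two steps and can be replaced by at most two grid edges. After deleting closed subwalks, we obtain a grid path with $j<\delta n$ steps. Let $x_0,\dots,x_j$ be the ends of these steps.

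The increasing events "$x_{i-1}$ and $x_i$ are adjacent, or one reaches the other" occur disjointly. By (P1), each has probability at most $c\,e^{-2\lambda\|x_i-x_{i-1}\|_1}$ for constants $c\ge1$ and $\lambda>0$. Put $\kappa=c\sum_{y\in\mathbb Z^2}e^{-\lambda\|y\|_1}$. The displacements have total length at least $n-1$. The BK inequality therefore bounds the probability that such a path exists by
$$2n\,e^{-\lambda(n-1)}\sum_{j<\delta n}\kappa^j,$$
which tends to zero for small $\delta$. Now apply Lemmas 3, 5 and 6. ∎

## 5 Limitations

First, Corollary 1 needs both planarity and binary axes.

**Proposition 1.** *There are patterns with monotone circuits of size $O(n^2)$ for which every contraction order, masked or not, creates a tensor with $2^{\Omega(n)}$ nonzero entries. They exist (i) as reduced patterns of 2×2 matrices on the $n\times n$ grid plus one vertex, and (ii) as patterns of 3×3 matrices on the $n\times n$ grid.*

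*Proof.* For (i), take a dense grid and color it like a chessboard. Add a vertex $c$ with arcs from all black vertices to $c$ and from $c$ to all white vertices. If $a_c=0$, the black vertices are zero and the white ones are free. If $a_c=1$, the white vertices are one and the black ones are free. In both cases the free vertices are pairwise nonadjacent, so $F_P$ is a sum of two products of $O(n^2)$ factors of constant size.

Every order has a node that contains between one third and two thirds of the original grid matrices. This node has $\Omega(n)$ open grid vertices, and at least half of them share a color. Every assignment to those vertices extends to a solution, so the tensor has $2^{\Omega(n)}$ nonzero entries.

For (ii), remove $c$ and let each grid axis store the pair $(a_v,a_c)$, which has three possible values. Forbid neighboring values that disagree on $a_c$. The same arguments apply. ∎

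Second, our lower bounds concern methods that must work for all values of the allowed entries. Special values can be easier, as in planar Ising models without an external field. For circuits with subtraction we prove a reduction from dense grids, not an unconditional lower bound.

Third, we do not know whether the logarithmic factors in Corollary 1 are necessary, or whether $\mathrm{GRID}_n(1/2)$ has polynomial cost. We have not optimized constants or tested the contraction orders experimentally.

## 6 Conclusions

For reduced planar networks of 2×2 matrices, directed paths of implications explain, up to a quasi-polynomial, everything that a monotone computation can gain from zeros. If the network can be cut along few such paths, coordinate lists are cheap and a suitable order can be found in polynomial time. If it cannot, the pattern simulates a large dense grid. In this setting, dynamic sparsity can therefore be estimated from the inputs before any contraction is performed. For the random variants of the grid of Staudt et al., the sparse cost is polynomial at every fixed input density below 3/4 and exponential at every fixed density above it.
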